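# Near-Optimal Bounds of the Second-Layer Width for Simplicial Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

A three-layer ReLU network of fixed size can single out a simplicial complex to every accuracy. The known constructions spend one second-layer neuron on each of its $k$ facets. We ask how many of these neurons are needed when the first layer may be arbitrarily wide. We first prove that there are triangulated balls requiring $\Omega(k/\log^3k)$ of them, and $m$-dimensional complexes requiring $\Omega(k^{1-1/\lceil m/2\rceil}/\log k)$. We then show that $O_m(n^{\lfloor m/2\rfloor}\log n)$ suffice for every $m$-complex with $n$ vertices, in any ambient dimension. For every odd $m$, this is optimal up to logarithmic factors. Further, a number depending only on $m$ suffices when the vertices are generic, whatever the topology of the complex. Finally, we derive a separation between three and four layers in fixed dimension.

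## 1 Introduction

How large must a neural network be to recognize a given shape $\mathcal X\subset\mathbb R^d$? Lee and Ye [15] observed that, for polyhedral shapes, the answer need not depend on the accuracy. If $\mathcal X$ is a simplicial complex with $k$ facets, one architecture with hidden widths $(d+1)k$ and $k$ separates $\mathcal X$ from the complement of its $\varepsilon$-neighborhood for every $\varepsilon>0$. For a cuboid with rectangular holes, they gave a network whose second width is the sum of the Betti numbers.

In these networks the first layer lists hyperplanes and the second layer lists the pieces of the data. This suggests that the second width measures the topological complexity of $\mathcal X$. However, the constructions only give upper bounds. The lower bounds in the follow-up work [14] involve products of widths, so they do not constrain the second layer once the first is wide. Parameter counting has the same defect. Moreover, at each fixed $\varepsilon$, a wide first layer can do all the work by universal approximation. We therefore study the following question: *if the first layer may have any finite width, independent of $\varepsilon$, how wide must the second layer be, and which property of the data is responsible?*

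We denote the least such width by $w(\mathcal X)$. Our contributions are as follows.

- **Lower bounds with an unrestricted first layer.** Some complexes of dimension at most $m$ with at most $k$ facets have $w(\mathcal X)\ge c_m k^{1-1/\lceil m/2\rceil}/\log k$. In dimension $O(\log k)$, some triangulated balls have $w(\mathcal X)\ge ck/\log^3k$. Thus the width $k$ of [15] is optimal up to a polylogarithmic factor among bounds in terms of $k$ alone (Theorem 3.1 and Corollary 3.2).

- **Upper bounds in terms of the intrinsic dimension.** Every $m$-complex with $n$ vertices has $w(\mathcal X)\le C_m n^{\lfloor m/2\rfloor}\log n$, although $k$ can be of order $n^{m+1}$. For odd $m$, the worst case is therefore $n^{(m-1)/2}$ up to logarithmic factors (Theorem 3.3 and Corollary 3.4).

- **Independence from topology.** We have $w(\mathcal X)\le C_m$ for complexes with generic vertices, for unions of boxes, and for all complexes of dimension at most two. Hence a wide second layer is forced only by degenerate incidences among the faces (Theorem 3.5).

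- **A depth separation.** The complexes in our lower bound are recognized by four-layer networks with almost quadratically fewer neurons (Proposition 4.1).

## 2 Related Works

**Width bounds from the structure of data.** The closest works are [15] and [14], from which we take the problem and the notion of a feasible architecture. Jin [12] and Hu, Jin and Xu [11] represent finite element functions with a second layer proportional to the number of elements. Khalife, Cheng and Basu [13] give a similar construction for threshold networks. Ergen and Grillo [9] bound the Betti numbers of decision regions by products of widths. We know of no earlier lower bound on $w(\mathcal X)$ that grows with the complex in a fixed dimension.

**One or two hidden layers.** Brightwell, Kenyon and Paugam-Moisy [2], continuing work of Gibson, studied which planar regions need a second hidden layer of threshold units. They found obstructions at multiple intersection points, as well as nonlocal ones. Our results quantify the cost of such degeneracies in higher dimensions. Brunck et al. [3] recently proved that two hidden ReLU layers represent every continuous piecewise linear function, which makes the sizes of these two layers a natural next question.

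**Borrowed tools.** We count sign patterns layer by layer, as in [1, 10, 18]. Describing a point by its directions from all flats of an arrangement is the idea behind the wonderful models of De Concini and Procesi [4]. Lemma C.1 is a variant of the bound of Dey and Pach [5] on non-overlapping simplices. Lemma C.4 localizes a network by averaging ridge functions, in the spirit of [17].

## 3 Data-Dependent Bounds of the Second-Layer Width

### 3.1 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\sigma(t)=\max\{0,t\}$. The open $\varepsilon$-neighborhood of $\mathcal X$ is $B_\varepsilon(\mathcal X)$. An $m$-complex is a finite geometric simplicial complex of dimension $m\ge1$, identified with the union of its simplices. Its facets are its maximal simplices. The symbols $c_m,C_m$ denote positive constants depending only on $m$.

**Deep neural networks.** A three-layer network with architecture $d\xrightarrow{\sigma}d_1\xrightarrow{\sigma}d_2\to1$, where $d_1,d_2\ge1$, is a function

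$$\mathcal N(x)=c_0+\sum_{j=1}^{d_2}c_j\,\sigma(\mathcal T_j(x)),\qquad \mathcal T_j(x)=v_{j0}+\sum_{i=1}^{d_1}v_{ji}\,\sigma(w_i^\top x+b_i).$$

The weights are arbitrary real numbers. An architecture is *feasible* on a compact set $\mathcal X$ if, for every $\varepsilon>0$, some network with that architecture satisfies

$$\mathcal N>0\ \text{ on }\mathcal X,\qquad \mathcal N\le0\ \text{ on }\mathbb R^d\setminus B_\varepsilon(\mathcal X).$$

We define $w(\mathcal X)$ as the least $d_2$ for which some $d_1$ gives a feasible architecture. The construction in [15] gives $w(\mathcal X)\le k$. Appendix A transfers our results to $L^p$ approximation and to other output layers.

### 3.2 Main Theoretical Findings

#### 3.2.1 Lower bounds of the width in terms of facets

Our first theorem shows that no finite first layer can compensate for a narrow second layer.

**Theorem 3.1.** *Let $r,N\ge2$ be integers, and put*

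$$w_*=\frac{N^{r-1}}{8r^2\log_2(54N^r)}.$$

*(a) There is a $(2r-1)$-complex $\mathcal X$ inside a $(2r-1)$-simplex $\Delta$, with at most $r(N+1)$ vertices and at most $N^r$ facets, with the following property. For every three-layer network with $d_2<w_*$, the sets $\{\mathcal N>0\}$ and $\mathcal X$ differ on more than a fraction*

$$(6r^2Nd_1)^{-24r^4d_1}\tag{1}$$

*of the volume of $\Delta$. In particular, $w(\mathcal X)\ge w_*$.*

*(b) There is a complex $\mathcal X'\subset\mathbb R^{2r}$, homeomorphic to a closed ball and with at most $2N^r$ facets, such that $w(\mathcal X')\ge w_*$.*

*Proof Sketch.* Cutting $r$ disjoint edges of $\Delta$ into $N$ pieces each divides $\Delta$ into simplices indexed by $a\in[N]^r$. Given a network, we place one test point in each simplex, using widely separated scales for the $r$ edges. At suitable scales, the sign of each first-layer neuron depends on only one coordinate of $a$. The whole first layer then spans only $O(r^2N)$ features on the test points, regardless of $d_1$. Counting sign patterns gives a union of simplices that this reduced model cannot express. Appendix B.1 contains the full proof. ∎

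Take $r=\lceil m/2\rceil$ and $N=\lfloor k^{1/r}\rfloor$ in (a), or $N=2$ and $r=\lfloor\log_2k\rfloor-1$ in (b). This gives the following.

**Corollary 3.2.** *For $m\ge3$ and large $k$, some complex of dimension at most $m$ with at most $k$ facets has $w(\mathcal X)\ge c_mk^{1-1/\lceil m/2\rceil}/\log k$. For large $k$, some triangulated ball of dimension at most $2\log_2k$ with at most $k$ facets has $w(\mathcal X)\ge ck/\log^3k$, where $c>0$ is an absolute constant.*

#### 3.2.2 Upper bounds of the width for simplicial $m$-complexes

The next theorem assumes no general position, and its bound does not involve the ambient dimension.

**Theorem 3.3.** *Every $m$-complex $\mathcal X\subset\mathbb R^d$ with $n$ vertices satisfies*

$$w(\mathcal X)\le C_m\,n^{\lfloor m/2\rfloor}\log n.$$

*Proof Sketch.* We locate a point by a chain of flats: it is near one flat, its direction from that flat is near a larger flat, and so on. A *guess* predicts the local shape of $\mathcal X$ along every flat. A bounded number of second-layer neurons can check one guess along all chains simultaneously. A suitable random guess is correct on a given chain with probability at least $c_mn^{-\lfloor m/2\rfloor}$, and there are polynomially many chains. Appendices B.2 and B.3 contain the full proof. ∎

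**Corollary 3.4.** *Let $W_m(n)$ be the maximum of $w(\mathcal X)$ over complexes of dimension at most $m$ with at most $n$ vertices, in any ambient dimension. For $m\ge3$ and large $n$,*

$$c_m\frac{n^{\lceil m/2\rceil-1}}{\log n}\le W_m(n)\le C_m\,n^{\lfloor m/2\rfloor}\log n.$$

*For odd $m$, both exponents equal $(m-1)/2$.*

*Proof.* Combine Theorem 3.3 with Theorem 3.1(a) for $r=\lceil m/2\rceil$ and $N=\lfloor n/r\rfloor-1$. ∎

#### 3.2.3 Upper bounds of the width independent of Betti numbers

In Theorem 3.1, many different local shapes occur along a single flat. When this does not happen, a bounded second layer suffices.

**Theorem 3.5.** *An $m$-complex $\mathcal X\subset\mathbb R^d$ satisfies $w(\mathcal X)\le C_m$ in each of the following cases.*

1. *$m\le2$.*
2. *The coordinates of its vertices are algebraically independent over $\mathbb Q$.*
3. *$d=m$ and $\mathcal X$ is a finite union of axis-parallel boxes.*

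*Proof Sketch.* In each case, boundedly many local shapes occur along any one flat, so boundedly many guesses suffice. Appendix B.4 contains the full proof. ∎

Almost every small perturbation of the vertices preserves the combinatorial type of a complex and puts it in case 2. Thus every topological type has a realization with $w\le C_m$, while a ball can require a nearly linear width. Case 3 replaces the sum of Betti numbers in [15] by a constant for cuboids with axis-parallel holes.

**Example 3.6.** Cut two opposite edges of a tetrahedron in $\mathbb R^3$ into $N$ pieces each. Joining the pieces in pairs gives $N^2$ small tetrahedra. By Theorem 3.1, some union of them has $w\ge cN/\log N$. After a small generic perturbation of the vertices, $w$ is bounded by an absolute constant.

The cost moves to the first layer. If $d_2<w_*$ is feasible on the perturbed complex, then (1) is at most the relative volume changed by the perturbation. Hence $d_1\to\infty$ as the perturbation shrinks. In particular, the first width in case 2 cannot be bounded in terms of the combinatorial type alone.

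## 4 Depth Separation Between Three and Four Layers

The obstruction in Theorem 3.1 is specific to three layers. Unlike the separation in [7], the following one holds in a fixed dimension.

**Proposition 4.1.** *For even $r$, the architecture*

$$(2r-1)\xrightarrow{\sigma}2r(N+1)\xrightarrow{\sigma}2N^{r/2}\xrightarrow{\sigma}N^{r/2}\to1$$

*is feasible on the complex of Theorem 3.1(a).*

*Proof Sketch.* The second layer recognizes each half of the index $a\in[N]^r$, and the third layer performs a table lookup. Appendix B.5 contains the full proof. ∎

For fixed even $r\ge4$, four layers thus need $O(N^{r/2})$ neurons in total, while three layers need $\Omega(N^{r-1}/\log N)$ in the second layer alone.

## 5 Conclusions

We determined the worst-case second-layer width for complexes of odd dimension up to logarithmic factors. We also showed that one neuron per facet is nearly optimal when the dimension may grow. Topology alone never forces this width beyond a constant depending on the dimension. Large widths arise when many different local shapes share an affine flat.

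**Limitations and Future Works.** For odd $m\ge3$, the bounds in Corollary 3.4 differ by a factor $\log^2n$. For even $m\ge4$, they differ by a further factor $n$, and we do not know the correct exponent. The first width in our upper bounds is finite and independent of $\varepsilon$, but we have not estimated it. The hard complexes are found by counting rather than explicitly. Finally, (1) forces $d_1$ to grow only like $\log(1/\eta)/\log\log(1/\eta)$ at relative error $\eta$, so the lower bound concerns very high accuracy.

# Appendix

## A Extension to Other Output Layers and $L^p$ Approximation

Our upper bounds produce two-layer networks $\mathcal T_j$ whose maximum is positive on $\mathcal X$ and negative outside $B_\varepsilon(\mathcal X)$. They therefore also hold for classification by max pooling. By compactness, for large $\lambda$ the clipped output

$$1-\sigma\Big(1-\lambda\sum_j\sigma(\mathcal T_j)\Big)$$

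equals $1$ on $\mathcal X$. It takes values in $[0,1]$ and vanishes outside $B_\varepsilon(\mathcal X)$. Hence it converges to $\mathbb 1_{\mathcal X}$ in $L^p(\mathbb R^d)$ as $\varepsilon\to0$, for $1\le p<\infty$.

Conversely, if $\|f-\mathbb 1_{\mathcal X}\|_{L^p(\Delta)}\le\eta$, then $\{f>1/2\}$ and $\mathcal X$ differ on volume at most $(2\eta)^p$. Suppose $f$ is a three-layer network followed by a continuous nondecreasing function. Then $\{f>1/2\}$ is the positivity set of a network with the same widths. The same holds for $f=\max_j\sigma(\mathcal T_j)$, using $\sum_j\sigma(\mathcal T_j-1/2)$. Theorem 3.1(a) thus applies to all these models.

## B Proofs of Propositions and Theorems

We use Warren's bound [18] in the form given in [10]. The number of sign vectors in $\{-1,0,1\}^M$ attained by $M$ polynomials of degree at most $g$ in $W$ real variables is at most

$$\big(8eg\max\{M/W,1\}\big)^W.\tag{2}$$

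### B.1 Proof of Theorem 3.1

**The complexes.** Let $\Delta$ consist of the points $z=(z_1,\dots,z_r)\in(\mathbb R^2)^r$ with nonnegative entries summing to $1$. Write $z_i=t_iu(s_i)$, where $u(s)=(1-s,s)$.

For $a\in[N]^r$, let $\Delta_a$ be the set of points having such a representation with $s_i\in[(a_i-1)/N,a_i/N]$ for all $i$. These $K=N^r$ simplices triangulate $\Delta$ as a join of $r$ paths, with $r(N+1)$ vertices. For $S\subset[N]^r$, put $\mathcal X_S=\bigcup_{a\in S}\Delta_a$.

We may assume $w_*>1$. By adding idle neurons, we may also assume that $d_2$ is the largest integer below $w_*$.

**Choosing $S$.** Consider variables $p_{i,b}\in\mathbb R^2$, $v_{j,i,b}\in\mathbb R^{2r}$ and $c_0,\dots,c_{d_2}\in\mathbb R$, where $i\in[r]$, $b\in[N]$ and $j\in[d_2]$. Put $p(a)=(p_{1,a_1},\dots,p_{r,a_r})$ and

$$F(a)=c_0+\sum_{j=1}^{d_2}c_j\,\sigma\Big(\sum_{i=1}^r\langle v_{j,i,a_i},p(a)\rangle\Big).\tag{3}$$

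The number of real variables is $W=2rN+2r^2Nd_2+d_2+1\le4r^2Nd_2$.

The $Kd_2$ arguments of $\sigma$ are quadratic polynomials. By (2), they attain at most $(16eK)^W$ sign vectors. Once these signs are fixed, the $K$ values $F(a)$ are polynomials of degree at most three. Thus the number of sets $\{a:F(a)>0\}$ is at most

$$(16eK)^W(24eK)^W\le(54K)^{2W}<2^K,$$

where the last step uses $d_2<w_*$. Fix a set $S$ not of this form, and let $\mathcal X=\mathcal X_S$. This choice does not depend on $d_1$.

**Test points.** Put $Q=6r^2d_1$ and $R=NQ$, so that (1) equals $R^{-4Qr^2}$. Suppose a network $\mathcal N$ errs on a fraction $\eta\le R^{-4Qr^2}$ of $\Delta$.

A uniform point of $\Delta$ is obtained from independent variables $s_i$, uniform on $[0,1]$, and $g_i$, with density $ge^{-g}$ on $(0,\infty)$, by setting $t_i=g_i/\sum_lg_l$. We modify this procedure as follows.

- Choose $q\in[Q]$ uniformly, and put $\theta_i=R^{-qi}$.
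- Draw each $g_i$ conditioned on $g_i\in[\theta_i,2\theta_i]$, and define $t_i$ as above.
- Independently draw each $s_{i,b}$ uniformly from $[(b-1)/N,b/N]$, and put $p_{i,b}=t_iu(s_{i,b})$.

For $\theta\le1/2$ we have $\int_\theta^{2\theta}ge^{-g}\,dg\ge\frac32\theta^2e^{-1}\ge\theta^3$. So for each $q$, the conditioning event has probability at least $R^{-3Qr^2}$. Consequently, $p(a)$ lies almost surely in the interior of $\Delta_a$. Its density with respect to the uniform law on $\Delta$ is at most $KR^{3Qr^2}$.

The simplices $\Delta_a$ have disjoint interiors. Summing over $a$, the probability that some $p(a)$ is misclassified is therefore at most

$$KR^{3Qr^2}\eta\le KR^{-Qr^2}<1/2.\tag{4}$$

**Collapse of the first layer.** Every affine function on $\Delta$ is the restriction of a linear one. Consider a first-layer neuron $\sigma(\langle w,z\rangle)$ with $w=(w_1,\dots,w_r)\ne0$, and put $\omega_i=\theta_i\|w_i\|_\infty$.

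Take $i\ne l$ with $w_i,w_l\ne0$. Increasing $q$ by one multiplies $\omega_i/\omega_l$ by $R^{l-i}$. Hence this ratio lies in $[1/R,R]$ for at most three values of $q$. Outside at most $3\binom r2$ values of $q$, there is thus an index $i$ with $\omega_l\le\omega_i/R$ for all $l\ne i$. For this index and every $a$,

$$\sum_{l\ne i}g_l\,|\langle w_l,u(s_{l,a_l})\rangle|\le\frac{2r}{R}\,g_i\|w_i\|_\infty.\tag{5}$$

The affine function $s\mapsto\langle w_i,u(s)\rangle$ has supremum norm $\|w_i\|_\infty$ on $[0,1]$. The set where its absolute value is at most $(2r/R)\|w_i\|_\infty$ therefore has length at most $4r/R$. The probability that some $s_{i,b}$ lies in this set is at most $4rN/R=4r/Q$. If none does, then (5) shows that the sign of $\langle w,p(a)\rangle$ depends only on $a_i$.

The failure probability for one neuron is at most $(3\binom r2+4r)/Q\le3r^2/Q$. For all $d_1$ neurons together, it is at most $1/2$. By (4), there is an outcome in which no neuron fails and every test point is correctly classified.

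For this outcome, each first-layer neuron has the form $\langle v(a_i),p(a)\rangle$ on the test points, for some $i$, with $v(a_i)\in\{0,w\}$. Constants also have this form, because the entries of $p(a)$ sum to $1$. Collecting terms shows that $a\mapsto\mathcal N(p(a))$ has the form (3). Its positivity set is $S$, a contradiction. This proves the volume bound.

For a feasible architecture, the misclassified volume tends to $0$ with $\varepsilon$ while $d_1$ stays fixed. Hence $w(\mathcal X)\ge w_*$, which completes (a).

**The ball.** Place $\Delta$ in $\mathbb R^{2r-1}\times\{0\}$. Cone all the $\Delta_a$ to a common apex below the barycenter of $\Delta$. For each $a\in S$, also cone $\Delta_a$ to the point at height $1$ above its own barycenter. The resulting complex $\mathcal X'$ has at most $2N^r$ facets.

We have $\mathcal X'=\{(x,h):x\in\Delta,\ -g(x)\le h\le f(x)\}$. Here $f,g\ge0$ are continuous and vanish on $\partial\Delta$, and $g>0$ in the interior. Rescaling vertical segments gives a homeomorphism with the lower cone, so $\mathcal X'$ is a ball.

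The slice of $\mathcal X'$ at height $h\in(0,1)$ consists of the simplices $\Delta_a$, $a\in S$, each shrunk by the factor $1-h$. Restrict the networks of a feasible architecture for $\mathcal X'$ to this slice. Taking first $h$ and then $\varepsilon$ small makes their error with respect to $\mathcal X$ arbitrarily small. Part (a) gives $d_2\ge w_*$. ∎

### B.2 Reduction of the upper bounds to a covering problem

**Arrangements.** Let $E$ be a Euclidean space of dimension $D\ge1$, and let $\mathcal H$ be a finite set of linear hyperplanes with intersection $\{0\}$.

A *flat* is an intersection of members of $\mathcal H$, including $E$ itself. A *cell* is the set of all points with a given attained sign vector, and a *chamber* is an open cell. The span of a cell is a flat. We write $\Gamma\le\Gamma'$ if $\Gamma$ lies in the closure of $\Gamma'$. For a flat $A$, let $\mathcal H_A$ consist of the hyperplanes containing $A$.

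If a cell $\Gamma$ spans $A$, then

$$\Gamma'\longmapsto\Gamma'+A\tag{6}$$

is a bijection from the cells $\Gamma'\ge\Gamma$ to the cells of $\mathcal H_A$, preserving order and span. Its inverse sends $\Lambda$ to the cell containing $p+ty$, for $p\in\Gamma$, $y\in\Lambda$ and small $t>0$. That cell has the signs of $\Lambda$ on $\mathcal H_A$ and the signs of $\Gamma$ on the other hyperplanes.

**Germs and guesses.** Fix a set $Y$ of chambers. For a cell $\Gamma$ spanning $A$, define

$$\operatorname{germ}(\Gamma)=\{\Gamma'+A:\Gamma'\in Y,\ \Gamma'\ge\Gamma\}.$$

This is a set of chambers of $\mathcal H_A$, and it records the local shape of $Y$ along $\Gamma$. If $\Gamma<\Gamma'$ and $\Lambda=\Gamma'+A$, then (6) gives

$$\operatorname{germ}(\Gamma')=\operatorname{next}(\operatorname{germ}(\Gamma),\Lambda),\quad\text{where }\ \operatorname{next}(\gamma,\Lambda):=\{\Lambda'+\operatorname{span}\Lambda:\Lambda'\in\gamma,\ \Lambda'\ge\Lambda\}.\tag{7}$$

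A *chain* is a sequence of cells $\{0\}=\Gamma_0<\dots<\Gamma_s$ ending in a chamber. It is *positive* if $\Gamma_s\in Y$. We write $A_j=\operatorname{span}\Gamma_j$.

A *guess* $f$ assigns to each flat $A$ a set of chambers of $\mathcal H_A$, with $f(\{0\})=Y$ and $f(E)=\{E\}$. It *covers* a positive chain if $f(A_j)=\operatorname{germ}(\Gamma_j)$ for all $0<j<s$.

**The arrangements of a complex.** Identify $x\in\mathbb R^d$ with $(1,x)\in\mathbb R^{d+1}$, and each simplex $\tau$ of $\mathcal X$ with the cone over it. Let $|\tau|$ be its number of vertices. The *coordinates* of $\tau$ are the linear forms on $\operatorname{span}\tau$ dual to its vertices. We say that $\tau$ is *over* a subspace $A$ if $A\subset\operatorname{span}\tau$ and $A$ meets the relative interior of $\tau$.

Let $\mathcal L$ be the finite family of nonempty intersections of affine hulls of simplices, taken in $\mathbb R^d$. For $L\in\mathcal L$, let $L^\circ$ be $L$ minus all members of $\mathcal L$ of smaller dimension. To $L$ we associate the following objects.

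- The space $E=\operatorname{span}L$, of dimension $D\le m+1$.
- The arrangement $\mathcal H$ of kernels of the nonzero restrictions to $E$ of coordinates of simplices whose span contains $E$. There is at least one such simplex, so $\bigcap\mathcal H=\{0\}$.
- The set $Y$ of chambers contained in such a simplex.

Each hyperplane of $\mathcal H$ meets $L$ in a smaller member of $\mathcal L$ or not at all. So every $x\in L^\circ$ lies in a chamber. If $x\in L^\circ$ belongs to a simplex, the affine hull of that simplex contains $L$, and the whole chamber of $x$ lies in its cone. Thus, for $x\in L^\circ$, we have $x\in\mathcal X$ exactly when its chamber belongs to $Y$.

Lemmas C.2 and C.5 now give the following reduction.

> **Reduction.** If for every $L\in\mathcal L$ there are $c\ge1$ guesses that together cover all positive chains, then $w(\mathcal X)\le(m+1)(4m+4)^{m+1}c$.

**Germs are determined by simplices.** Consider a positive chain. Its last cell lies in a simplex whose coordinates have constant sign on every cell. Hence each $\Gamma_j$, $j\ge1$, lies in the relative interior of a simplex $\tau_j$. This simplex is over $A_j$, and $\tau_1\subseteq\dots\subseteq\tau_s$. We use two facts.

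**(G1)** If $|\tau_j|=m+1$, then $\operatorname{germ}(\Gamma_j)$ consists of all chambers of $\mathcal H_{A_j}$. Indeed, $\tau_j=\tau_s$, so its span contains $E$. Its coordinates are positive on $\Gamma_j$, and hence on every cell above $\Gamma_j$.

**(G2)** We have $\operatorname{germ}(\Gamma_j)=\gamma(\tau_j,A_j)$. Here $\gamma(\tau,A)$ is the set of chambers of $\mathcal H_A$ that meet $\tau'+\operatorname{span}\tau$ for some simplex $\tau'\supseteq\tau$ whose span contains $E$. Indeed, let $p$ be in the relative interior of $\tau$. Then $p+ty\in\tau'$ for all small $t>0$ exactly when $\tau'\supseteq\tau$ and $y\in\tau'+\operatorname{span}\tau$.

### B.3 Proof of Theorem 3.3

Fix $L\in\mathcal L$. The *profile* of a positive chain is the sequence of pairs $(\dim A_j,|\tau_j|)$ for $0<j<s$. There are at most $C_m$ profiles, so it suffices to treat one. Let $b_1<\dots<b_t$ be the distinct values of $|\tau_j|$ in this profile that are at most $m$, and put $b_0=0$.

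**A random guess.** Put $\zeta=1/(4m^2m!)$. For $g\in[t]$, mark each simplex with $b_g$ vertices independently with probability

$$\zeta\,(n+1)^{-(\lfloor b_g/2\rfloor-\lfloor b_{g-1}/2\rfloor)}.$$

Call the empty simplex *alive*. A simplex with $b_g$ vertices is alive if it is marked and contains an alive simplex with $b_{g-1}$ vertices.

For each pair $(i,b)$ of the profile and each flat $A$ of dimension $i$, define $f(A)$ as follows.

- If $b=m+1$, let $f(A)$ consist of all chambers of $\mathcal H_A$.
- If $b\le m$ and exactly one alive simplex $\tau$ with $b$ vertices is over $A$, let $f(A)=\gamma(\tau,A)$.

Put $f(A)=\emptyset$ for all remaining flats other than $\{0\}$ and $E$.

**The probability of covering a chain.** Fix a positive chain with this profile. Let $\emptyset=\omega_0\subset\omega_1\subset\dots\subset\omega_t$ be its simplices with $|\omega_g|=b_g$. The exponents telescope, so $\omega_1,\dots,\omega_t$ are all marked with probability at least $\zeta^m(n+1)^{-\lfloor m/2\rfloor}$. Condition on this event. Then all $\omega_g$ are alive.

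By (G1) and (G2), the guess covers the chain unless, for some $j$ with $\tau_j=\omega_g$, a different alive simplex $\omega'_g$ with $b_g$ vertices is over $A_j$. In that case there is a sequence $\emptyset=\omega'_0\subset\dots\subset\omega'_g$ with $|\omega'_l|=b_l$ whose nonempty members are marked. Let $h<g$ be the last index with $\omega'_h=\omega_h$.

Fix $j$ and $h$. By Lemma C.1, the number of possible sequences $(\omega'_{h+1},\dots,\omega'_g)$ is at most

$$2\,m!\,(n+1)^{\lfloor(b_g-b_h)/2\rfloor}.$$

Their members differ from all the $\omega_l$. So each sequence is fully marked with conditional probability at most

$$\zeta\,(n+1)^{-(\lfloor b_g/2\rfloor-\lfloor b_h/2\rfloor)}.$$

We have $\lfloor(b_g-b_h)/2\rfloor\le\lfloor b_g/2\rfloor-\lfloor b_h/2\rfloor$, and there are at most $m^2$ pairs $(j,h)$. The conditional failure probability is therefore at most $2m^2m!\,\zeta=1/2$. Thus the chain is covered with probability at least $\frac12\zeta^m(n+1)^{-\lfloor m/2\rfloor}$.

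**Covering all chains.** We have $|\mathcal H|\le(m+1)(n+1)^{m+1}$. By (2), the number of cells, and hence the number of chains, is at most $n^{C_m}$. By a union bound, $C_mn^{\lfloor m/2\rfloor}\log n$ independent guesses cover all positive chains of the profile with positive probability. The Reduction completes the proof. ∎

### B.4 Proof of Theorem 3.5

Suppose that, for every flat $A\ne\{0\},E$, the cells of positive chains spanning $A$ have at most $\mu$ different germs. Number these germs separately for each $A$. Choosing one number in $[\mu]$ for each dimension $1,\dots,D-1$ defines a guess, where an unused number stands for $\emptyset$. These at most $\mu^m$ guesses cover all positive chains. By the Reduction, it suffices to prove $\mu\le C_m$.

**Case 1.** Here $D\le3$, so $A$ has dimension $1$ or $D-1$. A line is spanned by only two cells. For a hyperplane $A$, the arrangement $\mathcal H_A$ has only two chambers. Hence $\mu\le4$.

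**Case 2.** By (G1) and (G2), it suffices to bound the number of simplices over $A$ with $i$ vertices, for each $i\le m$.

Suppose there are more than $i!(m+1)^i$. By the sunflower lemma [8], there are $m+2$ of them, say $\omega_0,\dots,\omega_{m+1}$, whose vertex sets have all pairwise intersections equal. For each $l\in[m+1]$, pick a vertex $q_l$ of $\omega_l$ belonging to none of the others. Choose $v\in A$ with all coordinates nonzero in each $\omega_l$. This is possible because each coordinate is a nonzero form on $A$.

Let $\mathbb F$ be the field generated by the coordinates of $v$ in $\omega_0$ and the Cartesian coordinates of all vertices other than $q_1,\dots,q_{m+1}$. Its transcendence degree is at most $m+d(n-m-1)$, and $v\in\mathbb F^{d+1}$.

Each $q_l$ lies in the span of $v$ and the other vertices of $\omega_l$. This subspace is defined over $\mathbb F$ and has dimension at most $m\le d$. Hence $q_l$ satisfies a nontrivial affine equation over $\mathbb F$, and adjoining it raises the transcendence degree by at most $d-1$. The total is at most

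$$m+d(n-m-1)+(m+1)(d-1)=dn-1.$$

This contradicts the algebraic independence of the $dn$ vertex coordinates.

**Case 3.** Let $\Gamma$ be a cell of a positive chain spanning $A$, and take $p=(1,x)\in\Gamma$. Let $\Lambda$ be a chamber of $\mathcal H_A$. Choose $y\in\Lambda$ outside the span of every simplex whose span does not contain $E$. Then $\Lambda\in\operatorname{germ}(\Gamma)$ exactly when $p+ty$ lies in the cone over $\mathcal X$ for all small $t>0$.

Subtracting a multiple of $p\in A$ from $y$ changes neither this condition nor membership in $\Lambda$. So we may take $y=(0,y')$. It follows that $\Lambda\in\operatorname{germ}(\Gamma)$ exactly when $\{y':(0,y')\in\Lambda\}$ lies in the tangent cone of $\mathcal X$ at $x$.

For a union of axis-parallel boxes, this tangent cone is a union of some of the $3^m$ coordinate sign cones. Hence $\mu\le2^{3^m}$. ∎

### B.5 Proof of Proposition 4.1

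Use the notation of B.1. For $0\le b\le N$, put $h_{i,b}(z)=Nz_{i,2}-b(z_{i,1}+z_{i,2})$. Within the affine hull of $\Delta$, the simplex $\Delta_a$ is defined by $h_{i,a_i-1}\ge0\ge h_{i,a_i}$ for all $i$. The first layer computes all $\sigma(\pm h_{i,b})$.

Split $a=(\alpha,\beta)$ into halves. Let $P_\alpha$ and $P'_\beta$ be the sums of $\sigma(-h_{i,a_i-1})+\sigma(h_{i,a_i})$ over the respective halves. The second layer computes $e_\alpha=\sigma(1-\lambda P_\alpha)$ and $e'_\beta=\sigma(1-\lambda P'_\beta)$. The output is

$$\sum_\alpha\sigma\Big(N^{r/2}(e_\alpha-1)+\sum_{\beta:(\alpha,\beta)\in S}e'_\beta\Big).$$

This is at least $1$ on $\mathcal X_S$. If it is positive, then $e_\alpha,e'_\beta>0$ for some $a=(\alpha,\beta)\in S$, so $P_\alpha+P'_\beta<2/\lambda$. The function $P_\alpha+P'_\beta$ is convex and nonnegative, with compact zero set $\Delta_a$. For large $\lambda$, the last inequality therefore implies $z\in B_\varepsilon(\Delta_a)$. ∎

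## C Additional Lemmas

We keep the terminology of B.2.

**Lemma C.1.** *Let $A\ne\{0\}$ be a subspace, let $\omega$ be a possibly empty simplex, and let $b\ge|\omega|$. At most $2(n+1)^{\lfloor(b-|\omega|)/2\rfloor}$ simplices $\tau\supseteq\omega$ with $b$ vertices are over $A$.*

*Proof.* Choose $v\in A$ with all coordinates nonzero in every simplex over $A$. Given $\tau$, one of the vectors $v'\in\{v,-v\}$ has at most $\lfloor(b-|\omega|)/2\rfloor$ negative coordinates at vertices outside $\omega$. Let $F$ be the set of those vertices, and let $p$ be the sum of the vertices in $\omega\cup F$.

For small $t>0$, the point $p+tv'$ lies in the relative interior of $\tau$. Relative interiors of distinct simplices are disjoint, so the pair $(v',F)$ determines $\tau$. Counting these pairs gives the bound. ∎

For a flat $A\ne E$, let $S_A$ be the unit sphere of $A^\perp$. For $x\notin A$, let $\pi_Ax\in S_A$ be the normalized orthogonal projection of $x$ onto $A^\perp$. A *directional sum* is a function on the union of the chambers of the form

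$$\Phi(x)=\mathrm{const}+\sum_{A\ne E}\varphi_A(\pi_Ax),$$

where each $\varphi_A$ is continuous and odd. The next lemma is the core of the upper bounds.

**Lemma C.2.** *Suppose $c\ge1$ guesses cover all positive chains. Then there are at most $(4D)^Dc$ directional sums whose maximum is at least $1$ on the chambers in $Y$ and at most $-1$ on the other chambers.*

*Proof.* **Step 1: covering the spheres.** By equivalence of norms, there is $\kappa\ge1$ such that

$$\operatorname{dist}(u,B\cap C)\le\kappa\max\{\operatorname{dist}(u,B),\operatorname{dist}(u,C)\}$$

for all $u\in E$ and all flats $B,C$. Put $\delta_B=(4\kappa)^{-\dim B}$. For flats $A\subsetneq B$, define

$$\begin{aligned}U(A,B)&=\{u\in S_A:\operatorname{dist}(u,B)\le\delta_B,\ \ \operatorname{dist}(u,C)\ge3\delta_B\},\\ V(A,B)&=\{u\in S_A:\operatorname{dist}(u,B)<2\delta_B,\ \operatorname{dist}(u,C)>2\delta_B\}.\end{aligned}$$

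In both sets, the second condition is required for every flat $C\supseteq A$ with $C\not\supseteq B$. The set $U(A,B)$ is compact and lies in the open set $V(A,B)$. For fixed $A$, different flats $B$ of the same dimension give disjoint sets $V(A,B)$.

The sets $U(A,B)$ cover $S_A$. Given $u$, choose $B\supsetneq A$ of least dimension with $\operatorname{dist}(u,B)\le\delta_B$. Such a flat exists because $E$ qualifies. For $C$ as above, $B\cap C$ contains $A$ and has smaller dimension than $B$. Hence $\operatorname{dist}(u,B\cap C)\ge4\kappa\delta_B$, either by minimality or because $\operatorname{dist}(u,A)=1$. It follows that $\operatorname{dist}(u,C)\ge4\delta_B$.

**Step 2: from points to chains.** For $u\in V(A,B)$, let $\Lambda(u)$ be the cell of $\mathcal H_A$ containing the orthogonal projection of $u$ onto $B$. If $H\in\mathcal H_A$ does not contain $B$, then $\operatorname{dist}(u,H)>\operatorname{dist}(u,B)$. So $\Lambda(u)$ lies strictly on the same side of $H$ as $u$. Therefore $\Lambda(u)$ spans $B$ and is locally constant on $V(A,B)$.

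Let $x$ lie in a chamber. An *itinerary* of $x$ is a sequence of flats $\{0\}=A_0\subsetneq\dots\subsetneq A_s=E$ with

$$u_j:=\pi_{A_{j-1}}x\in V(A_{j-1},A_j)\quad\text{for all }j\in[s].$$

By Step 1, $x$ has an itinerary with $u_j\in U(A_{j-1},A_j)$ for all $j$.

By (6), every itinerary defines a chain through $\Gamma_j+A_{j-1}=\Lambda(u_j)$. This chain ends in the chamber of $x$. Indeed, each $H\in\mathcal H$ contains $A_{j-1}$ but not $A_j$ for exactly one $j$. Then $x$, $u_j$, $\Lambda(u_j)$ and $\Gamma_j,\dots,\Gamma_s$ all lie on the same side of $H$.

For a guess $f$, call $u\in V(A,B)$ *consistent* if $\operatorname{next}(f(A),\Lambda(u))=f(B)$. By (7) and induction on $j$, all $u_j$ of an itinerary are consistent exactly when its chain is positive and covered by $f$.

**Step 3: checking all itineraries at once.** Fix an orthonormal basis of $E$, and make the following choices:

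- one of the $c$ guesses;
- a set $I\subset\{0,\dots,D\}$ containing $0$ and $D$;
- for each $i\in I\setminus\{D\}$, a signed basis vector $e_i$.

There are at most $(4D)^Dc$ choices. We construct one directional sum for each.

Let $A$ have dimension $i\in I\setminus\{D\}$, and let $B$ range over the flats containing $A$ whose dimension is the next element of $I$. Put

$$\begin{aligned}G_A&=\bigcup_B\{u\in U(A,B):u\text{ is consistent},\ \langle u,e_i\rangle\ge1/D\},\\ O_A&=\bigcup_B\{u\in V(A,B):u\text{ is consistent},\ \langle u,e_i\rangle>0\}.\end{aligned}$$

Then $G_A$ is compact, $O_A\supseteq G_A$ is open, and $O_A\cap(-O_A)=\emptyset$. Choose a continuous $\chi_A:S_A\to[0,1]$ that equals $1$ on $G_A$ and has compact support in $O_A$.

We define continuous functions $g_A$ on $S_A$, for $A\ne E$, by downward induction on the dimension. If $\dim A\notin I$, put $g_A=0$. Otherwise, put

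$$M_A=1+\sum_{A\subsetneq C\ne E}\|g_C\|_\infty,\qquad h_A(u)=\sum_{C\supsetneq A,\ C\not\supseteq B}g_C(\pi_Cu)\quad\text{for }u\in O_A\cap V(A,B).$$

Here $u$ determines $B$ and avoids every $C$ in the last sum. Thus $h_A$ is continuous on $O_A$, and $|h_A|<M_A$. Extend $\psi_A=\chi_A\cdot(M_A-h_A)\ge0$ by zero outside $O_A$, and define

$$g_A(u)=-M_A+\psi_A(u)-\psi_A(-u).$$

This is a constant plus a continuous odd function.

For $x$ in a chamber, let $\Psi_A(x)=\sum_{A\subseteq C\ne E}g_C(\pi_Cx)$, so that $\Psi_E=0$. Let $\dim A\in I\setminus\{D\}$ and $u=\pi_Ax$. Note that $\pi_Cx=\pi_Cu$ whenever $A\subseteq C\ne E$. There are two cases.

- If $u\notin O_A$, then $g_A(u)\le-M_A$, and so $\Psi_A(x)\le-1$.
- If $u\in O_A\cap V(A,B)$, then $\psi_A(-u)=0$, and
$$\Psi_A(x)=g_A(u)+h_A(u)+\Psi_B(x)=\Psi_B(x)-(1-\chi_A(u))(M_A-h_A(u)).$$
Hence $\Psi_A(x)\le\Psi_B(x)$, with equality if $u\in G_A$.

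Take $\Phi=1+2\Psi_{\{0\}}$. If $\Phi(x)>-1$, applying the two cases repeatedly gives an itinerary of $x$ with all $u_j$ consistent. By Step 2, the chamber of $x$ belongs to $Y$.

Conversely, suppose the chamber of $x$ belongs to $Y$. Take an itinerary through the sets $U(A_{j-1},A_j)$ and a guess covering its chain. Let $I$ be its set of dimensions. Every unit vector has inner product at least $1/D$ with some signed basis vector, so the $e_i$ can be chosen with $u_j\in G_{A_{j-1}}$ for all $j$. For these choices, $\Psi_{\{0\}}(x)=0$ and $\Phi(x)=1$. ∎

It remains to turn directional sums into networks. Let $\rho(t)=\sigma(t+1)-\sigma(t-1)-1$, which is odd and equals $\operatorname{sign}t$ for $|t|\ge1$. A *ramp sum* is a finite sum $\sum_\nu c_\nu\rho(\ell_\nu(x))$ with affine $\ell_\nu$, and its *weight* is $\sum_\nu|c_\nu|$. It is a two-layer network with two neurons per term. Constants are ramp sums, since $\rho(1)=1$.

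**Lemma C.3.** *For every directional sum $\Phi$, there are $J$ and $M$ with the following property. On every compact subset $K$ of the union of the chambers, $\Phi$ is within $1/4$ of a ramp sum with $J$ terms and weight $M$. The numbers $J$ and $M$ do not depend on $K$.*

*Proof.* It suffices to approximate one term $\varphi_A(\pi_Ax)$ to an arbitrary fixed accuracy. If $\dim A^\perp=1$, the term is a multiple of the sign of a linear form, and the claim is immediate.

Otherwise, we use a classical fact [6, 16]. The transform

$$\widetilde h(u)=\int_{S_A}h(w)\operatorname{sign}\langle w,u\rangle\,dw$$

multiplies each spherical harmonic of odd degree by a nonzero constant. Sums of such harmonics are uniformly dense in the continuous odd functions. We may therefore assume $\varphi_A=\widetilde h$ with $h$ bounded.

Partition $S_A$ into finitely many measurable sets $P_\nu$ of diameter at most $\theta$. Choose $w_\nu\in P_\nu$, and put $c_\nu=\int_{P_\nu}h$. Take $\lambda$ so large that $\lambda\operatorname{dist}(x,A)\ge1/\theta$ on $K$.

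For $x\in K$ and $w\in P_\nu$, we have $\rho(\lambda\langle w_\nu,x\rangle)=\operatorname{sign}\langle w,\pi_Ax\rangle$ unless $|\langle w,\pi_Ax\rangle|\le2\theta$. So the error of $\sum_\nu c_\nu\rho(\lambda\langle w_\nu,x\rangle)$ is at most $2\|h\|_\infty$ times the measure of this equatorial band. That measure tends to $0$ with $\theta$. Only $\lambda$ depends on $K$. ∎

**Lemma C.4.** *Let $R$ be a ramp sum on $\mathbb R^d$ with $J$ terms and weight $M$. Let $L$ be an affine subspace, $P$ a compact set disjoint from $L$, and $p\ge d$ an integer. There is a ramp sum $R^{L,P}$ with $2pJ$ terms and weight $M$ such that*

$$R^{L,P}=R\ \text{ on }L,\qquad|R^{L,P}|\le Md/p\ \text{ on }P.$$

*For $R=1=\rho(1)$, its values lie in $[0,1]$.*

*Proof.* The case $L=\mathbb R^d$ is trivial. Otherwise, choose generic affine functions $\xi_1,\dots,\xi_p$ vanishing on $L$, so that any $d$ of them have common zero set $L$. Put

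$$R^{L,P}=\frac1{2p}\sum_{i=1}^p\sum_\nu c_\nu\big[\rho(\ell_\nu+\lambda\xi_i)+\rho(\ell_\nu-\lambda\xi_i)\big].$$

This equals $R$ on $L$. By compactness, there is $\theta>0$ such that, at each point of $P$, fewer than $d$ indices have $|\xi_i|<\theta$. For large $\lambda$, the brackets of all other indices vanish there, which gives the bound. The last claim follows from $0\le\rho(1+t)+\rho(1-t)\le2$. ∎

**Lemma C.5.** *Suppose that, for each $L\in\mathcal L$, there are directional sums $\Phi_{L,1},\dots,\Phi_{L,c}$ whose maximum is at least $1$ on $L^\circ\cap\mathcal X$ and at most $-1$ on $L^\circ\setminus\mathcal X$. Then, for every $\varepsilon>0$, there are $(m+1)c$ two-layer networks, of widths bounded independently of $\varepsilon$, whose maximum is positive on $\mathcal X$ and negative outside $B_\varepsilon(\mathcal X)$. In particular, $w(\mathcal X)\le(m+1)c$.*

*Proof.* Let $\mathcal X\subset[-a,a]^d$ and $\Omega=[-a-1,a+1]^d$. Let $Z_j$ be the union of the members of $\mathcal L$ of dimension at most $j$, with $Z_{-1}=\emptyset$.

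Put $F=|\mathcal L|$, and let $M\ge1$ bound the weights given by Lemma C.3 for all $\Phi_{L,i}$. Set $M_1=4FM$ and $M_2=4FM_1$. In every use of Lemma C.4, take the same $p$, so large that $\eta=d/p$ satisfies $M_2F\eta\le1/8$. None of these numbers depends on $\varepsilon$.

Fix $j\in\{0,\dots,m\}$ and a compact set $K\subset\mathcal X\cap(Z_j\setminus Z_{j-1})$. We construct $c$ ramp sums whose maximum is positive on $K$ and negative on $\Omega\setminus B_\varepsilon(\mathcal X)$.

**Removing smaller subspaces.** Put $\alpha=\sum_{\dim L<j}1^{L,K}$. Then $\alpha\ge0$ everywhere, $\alpha\ge1$ on $Z_{j-1}$, and $\alpha\le F\eta$ on $K$. The compact set $\Omega'=\{x\in\Omega:\alpha(x)\le1/2\}$ thus contains $K$ and avoids $Z_{j-1}$.

From now on, $L$ ranges over the $j$-dimensional members of $\mathcal L$. Each $K_L=L\cap\Omega'$ is a compact subset of $L^\circ$ and is disjoint from the other such members.

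**Combining the subspaces.** By Lemma C.3, choose a ramp sum $R_{L,i}$ within $1/4$ of $\Phi_{L,i}$ on $K_L$, and extend its affine functions to $\mathbb R^d$. Put

$$P_L=\bigcup_{L'\ne L}K_{L'},\qquad S_i=\sum_LR_{L,i}^{\,L,P_L}.$$

Then $|S_i|\le FM$ everywhere, and $|S_i-\Phi_{L,i}|\le1/4+FM\eta<1/2$ on $K_L$.

**Removing false positives.** By the last estimate, the compact set

$$P=\{x\in\Omega'\setminus B_\varepsilon(\mathcal X):\max_iS_i(x)\ge-1/2\}$$

avoids $Z_j$. By compactness, there is $\theta>0$ such that no point of $\Omega'$ is within $\theta$ of two different subspaces $L$. Put

$$P'_L=P\cup\{x\in\Omega':\operatorname{dist}(x,L)\ge\theta\},\qquad\beta=\sum_L1^{L,P'_L}.$$

Then $0\le\beta\le F$ everywhere. Moreover, $\beta\ge1$ on $K$, $\beta\le1+F\eta$ on $\Omega'$, and $\beta\le F\eta$ on $P$.

Define $\mathcal T_i=S_i+M_1(\beta-1)-M_2\alpha$. The required signs follow from four estimates.

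- On $K$: $\max_i\mathcal T_i\ge1/2-M_2F\eta>0$.
- On $\Omega\setminus\Omega'$: $\mathcal T_i\le FM+M_1F-M_2/2<0$.
- On $P$: $\mathcal T_i\le FM-M_1(1-F\eta)<0$.
- On the rest of $\Omega'\setminus B_\varepsilon(\mathcal X)$: $\mathcal T_i\le-1/2+M_1F\eta<0$.

The number of terms of $\mathcal T_i$ is bounded independently of $K$ and $\varepsilon$.

**Induction on the dimension.** Apply this construction for $j=0,\dots,m$. At stage $j$, let $K$ consist of the points of $\mathcal X\cap Z_j$ at which no earlier network is positive. This set is compact, and it avoids $Z_{j-1}$ by induction. Since $\mathcal X\subset Z_m$, the maximum of the resulting $(m+1)c$ networks is positive on all of $\mathcal X$.

Finally, subtract a large multiple of $\sum_{l=1}^d[\sigma(x_l-a)+\sigma(-x_l-a)]$ from each network. This sum is nonnegative, vanishes on $\mathcal X$, and is at least $1$ outside $\Omega$. Ramp sums are bounded, so all the networks become negative outside $\Omega$ as well. Applying $\sigma$ to each network and adding the results gives a feasible three-layer architecture with $d_2=(m+1)c$. ∎
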